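\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Sparse BEG memories with many phases]{The optimal capacity of sparse Blume-Emery-Griffiths memories with many phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the sparse Blume-Emery-Griffiths memory in which an active neuron carries one of $q$ phases instead of a sign. We determine its capacity under the best choice of all couplings and thresholds, where a randomly chosen pattern has to be a fixed point with high probability. Suppose that on average $k$ of the $N$ neurons are active, with $k\to\infty$ and $k=O(\log N)$. If $q\to\infty$ at most polynomially, or $q=\infty$, the capacity is
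\[
\frac{N^2}{k^2}\,\log\frac{k}{1+\log N/\log q},
\]
provided that the logarithm stays above a positive constant. It is attained by a local learning rule. Thus pair interactions can exceed the order $N^2/\log^2N$ and come arbitrarily close to $N^2$. For $k\sim c\log N$ we also show that the gain is lost without the biquadratic coupling, and we find the optimal capacity for every fixed $q\ge2$.
\end{abstract}

\maketitle

\section{Introduction}

A network of $N$ neurons can store far more than $N$ random patterns if the patterns are sparse. The classical examples are due to Willshaw, Buneman and Longuet-Higgins \cite{Willshaw} and to Amari \cite{Amari}. With about $\log N$ active neurons per pattern, these models and that of Gripon and Berrou store $\alpha N^2/\log^2N$ patterns and differ only in the constant $\alpha$, see \cite{GHLV}. This is a bounded number of bits per synapse, and finer weights are not expected to change that. Gardner's replica computation \cite{Gardner} gives $0.72$ bits for optimal real weights in the sparse limit, while Willshaw's binary weights already give $0.69$. Higher capacities have been reached by adding parameters, either through interactions of higher order \cite{LV26} or through Potts neurons with a matrix of couplings for every pair \cite{KT}.

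Heusel and L\"owe \cite{HL} examined another resource, the state space of the neuron. In the Blume-Emery-Griffiths (BEG) model an active neuron has a sign, and two neurons interact through a bilinear and a biquadratic coupling. They showed that Hebbian couplings with an added threshold give $\alpha\approx0.51$, more than any model of \cite{GHLV}. This raises two questions. How good can a BEG network be if its couplings are chosen optimally? And is the advantage of a richer neuron just a constant factor? For activities that do not depend on $N$, the first question was treated with replicas in \cite{BCS}.

We answer both questions in the sparse regime. We keep the two couplings and the form of the dynamics in \cite{HL}, and replace the sign by a $q$-th root of unity. For $q=\infty$ this is the vector BEG model of helium films \cite{BN,CS}. Let $k$ be the mean number of active neurons, with $k\to\infty$ and $k=O(\log N)$. Let $q\to\infty$ at most polynomially, or $q=\infty$. Our main result, Theorem \ref{thm:main}, says that the optimal capacity is
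\begin{equation}\label{eq:formula}
M^*=\frac{N^2}{k^2}\log\frac{k}{1+\log N/\log q}
\end{equation}
whenever the logarithm stays above a positive constant. Below $M^*$, a local rule makes a given pattern stable with high probability. Above $M^*$, every choice of couplings, symmetric or not, leaves a positive fraction of the patterns unstable. In particular,
\[
M^*\sim\frac{N^2\log\log\min(q,N)}{\log^2N}\ \text{ if }k=\log N,
\qquad
M^*\sim\frac{N^2\log k}{k^2}\ \text{ if }q\ge N .
\]
As $k$ may grow arbitrarily slowly, the second expression can be larger than any prescribed sequence that is $o(N^2)$. In both cases a pattern can be recalled, up to a global rotation, from any fixed random fraction of its active neurons, even if their phases are not supplied. So the same number of ordinary binary patterns can be stored by attaching random phases to them.

For $k\sim c\log N$ we show that both ingredients are needed. Without the biquadratic coupling the capacity is $O(N^2/\log^2N)$ uniformly in $q$ (Theorem \ref{thm:noK}). For fixed $q\ge2$ it is of this order too, and we compute the constant (Theorem \ref{thm:fixed}). In the setting of \cite{HL} the optimum is $\alpha\approx1.01$.

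Sparse phase patterns were studied before by Aoyagi and Nomura \cite{AN}, with methods from statistical physics, and by Frady and Sommer \cite{FS}, who measured the capacity in simulations. Both use Hebbian bilinear couplings. The threshold in \cite{FS} is proportional to the activity, which amounts to a biquadratic coupling that is the same for all pairs. In our rule this coupling is learned. The rule relies on synapses used by a single pattern, much as invertible Bloom lookup tables \cite{GM} rely on cells holding a single key. Our rule for fixed $q$ is a version with phases of the logarithmic Bayesian rules of \cite{LE,Knoblauch}. The upper bounds estimate half-spaces through a Cram\'er transform, an idea that goes back to work on random polytopes \cite{DFM}.

Section 2 defines the model. Section 3 analyses the local rule for many phases. Section 4 proves a criterion for instability that applies to all couplings at once. It is used in Section 5 for many phases and in Section 6 for a fixed number of phases.

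\section{The Setup}

Let $\U=\U_q$ be the group of $q$-th roots of unity, or the unit circle if $q=\infty$, and let $u$ be the uniform distribution on $\U$. Configurations are elements of $\Omega=(\U\cup\{0\})^N$. The patterns $\xi^1,\dots,\xi^M\in\Omega$ have independent coordinates. Each coordinate is $0$ with probability $1-p$ and has law $u$ otherwise. We write $P$ for the law of one pattern and put $k=Np$. Both $k$ and $q$ may depend on $N$, and throughout the paper
\begin{equation}\label{eq:standing}
k\to\infty,\qquad k=O(\log N),\qquad q=\infty\ \text{ or }\ 2\le q\le N^{O(1)} .
\end{equation}

A \emph{network} consists of couplings $J_{ij}\in\mathbb C$ and $K_{ij}\in\mathbb R$ for $i\ne j$, and thresholds $\gamma_i\in\mathbb R$. For $\sigma\in\Omega$ and $\omega\in\U$ set
\begin{gather*}
S_i(\sigma)=\sum_{j\ne i}J_{ij}\sigma_j,\qquad
\theta_i(\sigma)=\sum_{j\ne i}K_{ij}|\sigma_j|^2,\\
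h_i(\omega,\sigma)=\Re(\bar\omega S_i(\sigma))+\theta_i(\sigma).
\end{gather*}
We call $h_i(\omega,\sigma)$ the \emph{score} of the phase $\omega$. Let $|z|_q=\max_{\omega\in\U}\Re(\bar\omega z)$, and let $\sgn(z)\in\U$ be a maximizer, with ties broken arbitrarily. With $\Theta=\one_{[0,\infty)}$, the dynamics $T=(T_i)_{i\le N}$ is
\begin{equation}\label{eq:dyn}
T_i(\sigma)=\sgn(S_i(\sigma))\,\Theta\bigl(|S_i(\sigma)|_q+\theta_i(\sigma)-\gamma_i\bigr).
\end{equation}
For $q=2$ and Hebbian couplings this is the dynamics of \cite{HL}. If $J$ is Hermitian and $K$ is symmetric, then $T_i$ minimizes the BEG energy
\[
-\sum_{i<j}\Bigl(\Re(J_{ij}\bar\sigma_i\sigma_j)+K_{ij}|\sigma_i|^2|\sigma_j|^2\Bigr)+\sum_i\gamma_i|\sigma_i|^2
\]
in the $i$-th coordinate. The networks that we construct have this symmetry. They are also \emph{local}: the thresholds do not depend on the patterns, and $(J_{ij},K_{ij})$ is a function of the two Hebbian sums
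\[
D_{ij}=\sum_{\mu=1}^M|\xi_i^\mu\xi_j^\mu|,\qquad Z_{ij}=\sum_{\mu=1}^M\xi_i^\mu\bar\xi_j^\mu .
\]
The upper bounds assume neither symmetry nor locality.

A pattern is \emph{stable} if $T(\xi^\mu)=\xi^\mu$. We write whp for ``with probability tending to one''.

\begin{definition}
A sequence $M=M(N)$ is \emph{admissible} if a network can be chosen, as a function of the patterns, so that a uniformly chosen pattern is stable whp. It is \emph{overloading} if there is $\delta>0$ such that whp every network leaves more than $\delta M$ patterns unstable. We call $M^*$ the \emph{optimal capacity} if $\lfloor aM^*\rfloor$ is admissible for every $a\in(0,1)$ and overloading for every $a>1$.
\end{definition}

Admissibility is the notion of storage used in \cite{HL,LV26}. It does not ask for all patterns to be stable at once. Above the capacity one cannot expect almost all patterns to be unstable, because a network may ignore some of them.

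We use the notation
\[
r=1+\frac{\log N}{\log q},\qquad \lambda^*=\log\frac kr,\qquad \varphi(x)=x\log x-x+1,
\]
where $r=1$ if $q=\infty$. The condition $q\to\infty$ includes the case $q=\infty$. Inequalities are claimed for large $N$, and $C$ denotes constants that do not depend on $N$.

\section{Stability of the Stored Patterns for Many Phases}

We keep only those synapses that are used by exactly one pattern. With $\eta=N^{-7}$ and an integer $L$, put
\begin{equation}\label{eq:rule}
J_{ij}=Z_{ij}\one_{\{D_{ij}=1\}},\qquad K_{ij}=-(1-\eta)\one_{\{D_{ij}=1\}},\qquad\gamma_i=\eta L .
\end{equation}
Such a synapse slightly favours one phase difference and inhibits the others.

A set $A$ of neurons, given without phases, can serve as a cue in the following way. Give one neuron of $A$ the phase $1$ and let all other neurons be $0$. As long as there is $j\in A$ with $\sigma_j=0$ and $S_j(\sigma)\ne0$, set $\sigma_j=\sgn(S_j(\sigma))$. Then apply $T$ once. We call this \emph{recall from $A$}.

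\begin{theorem}\label{thm:lower}
Let $q\to\infty$, $\liminf\lambda^*>0$ and $M=\lfloor a\lambda^*N^2/k^2\rfloor$ with $0<a<1$. Choose $\eps\in(0,1)$ with $e^{(1-a)\lambda^*}\ge1+2\eps$ for large $N$, and use \eqref{eq:rule} with $L=\lceil(1+\eps)r\rceil+1$.
\begin{enumerate}
\item[(i)] Whp $T(\xi^1)=\xi^1$.
\item[(ii)] Suppose that $\lambda^*\to\infty$ and fix $\rho\in(0,1]$. Let $A$ contain each active neuron of $\xi^1$ independently with probability $\rho$. Then whp $T(\xi^1\one_A)=\xi^1$, and recall from $A$ returns $w\xi^1$ for some $w\in\U$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) together with the first claim of (ii), taking $\rho=1$ for (i). Put $\sigma=\xi^1\one_A$ and $\lambda=Mp^2\le a\lambda^*$. Let $d_i$ be the number of $j\in A\setminus\{i\}$ with $D_{ij}=1$. Then $S_i(\sigma)$ is a sum of $d_i$ elements of $\U$, and
\begin{equation}\label{eq:fire}
T_i(\sigma)\ne0\quad\Longleftrightarrow\quad d_i-|S_i(\sigma)|_q\le\eta(d_i-L).
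\end{equation}
There are two types of errors to exclude.

Suppose first that $\xi^1_i\ne0$. Each pair counted by $d_i$ is used by $\xi^1$ alone, so $S_i(\sigma)=d_i\xi_i^1$. Hence $T_i(\sigma)=\xi_i^1$ if $d_i\ge L$. Let $n_i$ be the number of other patterns in which $i$ is active. With probability $1-o(1/N)$ we have $n_i\le Mp+(Mp)^{2/3}$. Given $n_i$, the variable $d_i$ is binomial with parameters $N-1$ and $\rho p(1-p)^{n_i}$. Its mean is then at least $(1-o(1))d$, where
\[
d:=\rho ke^{-\lambda}\ge\rho\,re^{(1-a)\lambda^*}\ge\max\bigl\{(1+2\eps)r,\ \rho k^{1-a}\bigr\}.
\]
Thus $\limsup L/d<1$, and Chernoff's bound gives $\P(d_i<L\mid n_i)\le e^{-d/C}=o(1/k)$. The expected number of errors of this type therefore tends to $0$.

Now suppose that $\xi_i^1=0$. Condition on the other patterns, on the support of $\xi^1$ and on $A$. This fixes the couplings of neuron $i$, and the $d_i$ nonzero terms $J_{ij}\sigma_j$ are independent with law $u$. If \eqref{eq:fire} holds, then $d_i\ge L$, and every term $z$ satisfies $1-\Re(\bar\omega z)\le N^{-6}$ with $\omega=\sgn(S_i(\sigma))$. So all terms lie within distance $3N^{-3}$ of the first one. This has probability at most
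\[
(1/q+3N^{-3})^{L-1}\le2N^{-1-\eps}.
\]
For $q\le N^2$ we used $(L-1)\log q\ge(1+\eps)\log N$ and $L=O(\log N)$, and for $q>N^2$ we used $L\ge2$. A union bound over $i$ shows that $T(\sigma)=\xi^1$ whp.

It remains to consider recall from $A$. Join $j,j'\in A$ by an edge if $D_{jj'}=1$. Each edge is used by $\xi^1$ alone. By induction, the configuration built from the starting neuron $j_0$ agrees with $\bar\xi^1_{j_0}\xi^1$ on its support, and it grows until it fills the component of $j_0$. So it suffices to show that the graph is connected whp.

Condition on $A$, whose size is $(1+o(1))\rho k$ whp. Further patterns can only remove edges, so we may replace the number of other patterns by a Poisson variable with mean $M+M^{2/3}$. Whp none of them has three active neurons in $A$, because $M(kp)^3\to0$. The numbers of patterns that meet $A$ in exactly a given pair are independent Poisson variables with mean at most $\lambda+o(1)$. Hence the graph contains whp an Erd\H{o}s--R\'enyi graph with edge probability $e^{-\lambda}/2$. Its mean degree is at least $d/3\gg\log k$, so it is connected whp.
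\end{proof}

\begin{rem}
For finite $q$, a synapse in \eqref{eq:rule} has only $q+1$ states. However, the two couplings have to cancel almost exactly. The theorem covers erased neurons and missing phases. We do not claim that this rule tolerates wrongly active neurons in the cue.
\end{rem}

\section{Instability for Arbitrary Couplings}

After a rotation, the stable patterns in which neuron $i$ is active all lie in one half-space. We will replace them by a product measure $Q$ with nearly the same mean score and show that $Q$ gives the half-space, slightly shifted, a probability bounded away from zero. If the relative entropy of $Q$ is below $(1-\eps)\log N$, then neuron $i$ fires wrongly with probability much larger than $1/N$. Two points need care. The couplings may be of very different sizes, and the wrong firings of different neurons might all fall on the same few patterns.

In this section $n=n(N)$ is an integer such that $\lambda:=np$ is bounded away from $0$ and $\lambda=O(\log k)$. In particular $N/(C\log N)\le n=o(N)$. A \emph{column} is a vector $y\in(\U\cup\{0\})^n$, and we write $D=\sum_\mu|y^\mu|$ and $Z=\sum_\mu y^\mu$. A \emph{random column} has independent entries distributed like $\xi^1_1$.

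\begin{definition}\label{def:smooth}
A \emph{smoothing} assigns to each column a function $\ell\ge0$ on $\U$ with $p\int\ell\,du\le1$, and declares some columns to be \emph{dropped}. It is required to be measurable and to have the following properties, with constants $C_0\ge1$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(S1)] If $y$ is dropped, then $\ell=D/\lambda$. Otherwise
\[
\lambda\int f\ell\,du=\sum_{\mu:\,y^\mu\ne0}f(y^\mu)\qquad\text{for all }f(\omega)=K+\Re(J\omega).
\]
\item[(S2)] For a random column $\E\ell\equiv1$. For the zero column $\ell\le2$.
\item[(S3)] Each $\ell$ is either \emph{tame}, meaning that
\[
\lambda|\ell-1|\le C_0\bigl(|D-\lambda|+|Z|+\sqrt\lambda\bigr)\quad\text{on }\U,
\]
or \emph{empirical}, meaning that $\lambda\ell\,du=\sum_{\mu:\,y^\mu\ne0}\delta_{y^\mu}$. The second option is allowed only if $r>\log k$, which implies $q=N^{o(1)}$. If $q=\infty$, then $\int|\ell(w\omega)-\ell(\omega)|\,u(d\omega)\le CD|w-1|$ for $w\in\U$.
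\item[(S4)] For $N-1$ independent random columns, consider the inequalities
\begin{equation}\label{eq:cheap}
H:=p\sum_j\int\varphi(\ell_j)\,du\le(1-\eps)\log N,\qquad\sum_{j\text{ dropped}}D_j\le\frac n2 .
\end{equation}
The probability that $\max_jD_j\le\log^2N$ and \eqref{eq:cheap} fails is at most $e^{-5n}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:crit}
If a smoothing exists and $Mp/n\to a'\in(1,2)$, then $M$ is overloading. If the identity in {\rm(S1)} is only assumed for $K=0$, the same conclusion holds within the class of networks with $K\equiv0$.
\end{theorem}

We first prove two lemmas. A column $y$ defines a law $Q_y$ on $\U\cup\{0\}$ which equals $p\ell\,du$ on $\U$. Fix a neuron $i$, and let $\Omega_i=\{x\in\Omega:x_i=0\}$ and $P_i=P(\,\cdot\mid\Omega_i)$. A \emph{sample} $x^1,\dots,x^n\in\Omega_i$ has columns $y_j=(x_j^\mu)_{\mu\le n}$, and it defines the law $Q=\bigotimes_{j\ne i}Q_{y_j}$ on $\Omega_i$.

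The first lemma says that $Q$ very rarely gives noticeable mass to a fixed small set. Its proof uses the tensorization familiar from strong data processing inequalities \cite{AG}.

\begin{lemma}\label{lem:spread}
There is $\delta_1>0$ with the following property. If $P_i(V)\le\delta_1$ and the sample is drawn independently from $P_i$, then $\P(Q(V)\ge10^{-3})\le e^{-5n}$.
\end{lemma}

\begin{proof}
Let $g:\U\to[-1,1]$, let $\|g\|$ be its norm in $L^2(u)$, and let $X=\lambda\int g(\ell-1)\,du$ for a random column. By (S2) the variable $X$ is centred. By (S3),
\[
|X|\le\Bigl|\sum_{y^\mu\ne0}g(y^\mu)-\lambda\!\int\! g\,du\Bigr|+C_0\|g\|\bigl(|D-\lambda|+|\Re Z|+|\Im Z|+\sqrt\lambda\bigr).
\]
Each of the first four terms on the right is the modulus of a sum of independent, centred, uniformly bounded variables with total variance at most $C_0^2\lambda\|g\|^2$. The fifth is deterministic. So each term $Y$ satisfies $\E\cosh(vY)\le\exp(C_v\lambda\|g\|^2)$ for every fixed $v$. Put $\vartheta=7000$. Symmetrization gives $\E e^{\vartheta X}\le\E\cosh(2\vartheta X)$. By convexity of $\cosh$ there is therefore a constant $A>0$ with
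\begin{equation}\label{eq:mgf}
\E\exp\Bigl(\vartheta\lambda\int g\ell\,du\Bigr)\le\exp\Bigl(\vartheta\lambda\int(g+Ag^2)\,du\Bigr).
\end{equation}
Let $s=4A$ and $g'=\max(g,-2/s)$. Then $g'+Ag'^2\le(e^{sg}-1)/s$. Indeed, for $g\le-2/s$ the left side equals $-1/s$, and otherwise we use $e^x\ge1+x+x^2/4$ for $x\ge-2$. Since $\ell\ge0$ and $g\le g'$, inequality \eqref{eq:mgf} for $g'$ gives
\[
\E\exp\Bigl(\vartheta\lambda\int g\ell\,du\Bigr)\le\exp\Bigl(\frac{\vartheta n}s\,p\int(e^{sg}-1)\,du\Bigr).
\]
Let $P_*$ be the law of one spin. As $v\le\log(1+v)+v^2$ for small $|v|$, it follows that
\begin{equation}\label{eq:onesite}
\E\exp\bigl(\vartheta n\,Q_y(g)\bigr)\le\exp\Bigl(\frac{\vartheta n}s\log P_*(e^{sg})+Cnp^2\Bigr)
\end{equation}
if we extend $g$ by $g(0)=0$. Adding a constant to $g$ does not affect \eqref{eq:onesite}. So it holds for all $g:\U\cup\{0\}\to[0,1]$.

Now let $g:\Omega_i\to[0,1]$ and write $Q=Q'\otimes Q_{y_j}$. Fix all columns except $y_j$, and apply \eqref{eq:onesite} to the function $Q'(g)$ of the $j$-th spin. The map $f\mapsto\log P_*(e^{sf})$ is convex, so
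\[
s^{-1}\log P_*(e^{sQ'(g)})\le Q'(\tilde g),\qquad\tilde g:=s^{-1}\log P_*(e^{sg}),
\]
where $P_*$ acts on the $j$-th spin. The function $\tilde g$ again has values in $[0,1]$. Repeating this step for all coordinates yields
\[
\E e^{\vartheta nQ(g)}\le\exp\Bigl(\frac{\vartheta n}s\log P_i(e^{sg})+o(n)\Bigr).
\]
For $g=\one_V$ and small $\delta_1$ the right side is at most $e^{2n}$. Markov's inequality finishes the proof.
\end{proof}

The second lemma is a Poisson analogue of an inequality of Feige \cite{Feige}.

\begin{lemma}\label{lem:poisson}
Let $m\ge0$. Let $W$ be the sum of the points of a Poisson process whose intensity $\nu$ is finite and has bounded support in $(-\infty,m]$. Then $\P(W\ge\E W-m/2)\ge1/(44e)$.
\end{lemma}

\begin{proof}
We split $\nu=\nu_1+\nu_2$. If $\nu((-\infty,-m))\le1$, let $\nu_2$ be the restriction of $\nu$ to this interval and put $z=m$. Otherwise let $\nu_2$ be the lowest part of $\nu$ of mass $1$, splitting an atom if necessary, and let $-z\le-m$ be the point of the cut. In both cases $\nu_1$ lives on $[-z,z]$, and the corresponding sum $W_1$ satisfies $\E W_1-z/2\ge\E W-m/2$. Independently of $W_1$, there is no point from $\nu_2$ with probability at least $1/e$.

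Let $X=W_1-\E W_1$ and $v=\E X^2$. If $v\le z^2/8$, then $\P(X\ge-z/2)\ge1/2$ by Chebyshev's inequality. Otherwise $\E X^4\le3v^2+z^2v\le11v^2$. H\"older's inequality gives $v^3\le(\E|X|)^2\,\E X^4$, and $\E|X|=2\E X^+\le2\sqrt{v\,\P(X>0)}$. Hence $\P(X>0)\ge1/44$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Fix $\delta\in(0,10^{-4})$ with $2\delta^{1/4}\le\delta_1$ and $(1-10\sqrt\delta)a'>1$. Put $b=\lceil N^{1-\eps/2}\rceil$ and $t=\lceil N/\log^4N\rceil$. Note that $M\ge N^2/(C\log^2N)$. Steps 1 and 2 collect properties of the patterns that hold whp. Steps 3 and 4 are deterministic.

\emph{Step 1: Uniform estimates.} Whp every neuron is active in at most $2Mp$ patterns, all $D_{ij}$ are at most $\log^2N$, and all but $o(M)$ patterns have at least $k-k^{2/3}$ active neurons. This follows from the inequalities of Chernoff and Chebyshev.

For a network let $B_i=\{x\in\Omega_i:T_i(x)\ne0\}$. This set consists of unstable configurations, and it is invariant under the rotations $x\mapsto wx$, $w\in\U$. Let $\mathcal U$ be the class of all unions of at most $b$ such sets, for arbitrary neurons and networks.

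Whether $x\in B_i$ is decided by the signs of some polynomials in the at most $3N$ real parameters of neuron $i$. For finite $q$ these are the $q$ linear functions $h_i(\omega,x)-\gamma_i$. For $q=\infty$ they are $\gamma_i-\theta_i(x)$ and $|S_i(x)|^2-(\gamma_i-\theta_i(x))^2$. By \cite{Warren,PR}, $l$ polynomials of degree at most $2$ in $d$ variables have at most $(Cl)^d$ sign patterns. Hence the number $\Pi(l)$ of subsets that $\mathcal U$ can cut out of $l$ points satisfies $\Pi(l)\le(lN^C)^{3Nb}$.

Let $\hat P$ be the empirical law of the patterns. The Vapnik--Chervonenkis inequality \cite{VC} states that
\[
\P\Bigl(\sup_{U\in\mathcal U}|\hat P(U)-P(U)|>\delta\Bigr)\le4\Pi(2M)e^{-M\delta^2/8},
\]
and the right side tends to $0$. So we may assume that the supremum is at most $\delta$.

Let $\mathcal N\subset\mathcal U$ be a maximal family with $P(U\triangle U')>1/N$ for distinct members. It does not depend on the patterns. With positive probability, $N^4$ independent points of law $P$ distinguish all members of a given subfamily of size at most $e^{N^2}$. Since $\Pi(N^4)=e^{o(N^2)}$, it follows that
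\begin{equation}\label{eq:net}
|\mathcal N|\le\Pi(N^4)\le e^{CNb\log N}.
\end{equation}

\emph{Step 2: There are few bad samples.} Fix $U\in\mathcal N$ with $P(U)\le3\delta$, and let
\[
\mathcal I=\{j:P(U\mid x_j\ne0)>\delta^{1/4}\}.
\]
With $v=p|\mathcal I|$, the Cauchy--Schwarz inequality gives
\[
\delta^{1/4}v\le\int_U\sum_{j\in\mathcal I}|x_j|\,dP\le\sqrt{3\delta(v+v^2)}.
\]
Thus $p|\mathcal I|\le4\sqrt\delta$.

Write $x^{j\to w}$ for $x$ with its $j$-th spin replaced by $w$. For a neuron $i$, let $\mathcal V_i$ consist of $U\cap\Omega_i$ and of the sets
\[
V_{j,w}=\{x\in\Omega_i:x^{j\to w}\in U\},\qquad j\notin\mathcal I\cup\{i\},\ w\in\U .
\]
Rotation invariance of $U$ gives $V_{j,w}=wV_{j,1}$. Therefore $P_i(V_{j,w})=P(U\mid x_i=0,x_j\ne0)$, and $P_i(V)\le\delta_1$ for all $V\in\mathcal V_i$.

Call a sample in $\Omega_i$ with $\max_jD_j\le\log^2N$ \emph{good} if it satisfies \eqref{eq:cheap} and $Q(V)\le1/800$ for all $V\in\mathcal V_i$, and \emph{bad} otherwise. A sample drawn independently from $P_i$ is bad with probability at most $e^{-4n}$. For finite $q$ this follows from (S4), Lemma \ref{lem:spread} and a union bound over polynomially many sets. For $q=\infty$ it suffices to take the union over $w\in\U_N$, because (S3) gives
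\[
|Q(V_{j,w})-Q(V_{j,w'})|\le Ck\log^2N\,|w-w'|.
\]

Let $\mathcal C$ be a set of $n$ indices $\mu$ with $\xi_i^\mu\ne0$. Its \emph{sample at $i$} consists of the configurations $x^\mu=(\bar\xi_i^\mu\xi^\mu)^{i\to0}$, $\mu\in\mathcal C$. Given that $i$ is active in these patterns, the $x^\mu$ are independent with law $P_i$. Call a set of $n$ indices \emph{bad for $U$} if its patterns have a common active neuron at which its sample is bad. The expected number of such sets is at most
\[
N\binom Mnp^ne^{-4n}\le Ne^{Mp-4n}\le e^{-n}.
\]
Disjoint sets are bad independently. So, with $s=\lfloor M/(n\log N)\rfloor$, the probability that there are $s$ disjoint sets which are bad for $U$ is at most $e^{-sn}$. Since $sn\sim M/\log N\gg Nb\log N$, we conclude from \eqref{eq:net} that whp
\begin{equation}\label{eq:nobad}
\text{no $U\in\mathcal N$ with $P(U)\le3\delta$ has $s$ disjoint bad sets.}
\end{equation}

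\emph{Step 3: A good sample forces wrong firings.} Assume all the properties above, and suppose that some network leaves at most $\delta M$ patterns unstable. Start with $U_0=\emptyset$, and add $B_i$ to $U_0$ as long as there is an $i$ with $P(B_i\setminus U_0)>1/b$. This stops after at most $b$ steps, so $U_0\in\mathcal U$. We have $\hat P(U_0)\le\delta$ and hence $P(U_0)\le2\delta$. A member $U\in\mathcal N$ within distance $1/N$ of $U_0$ then satisfies
\begin{equation}\label{eq:U}
P(U)\le3\delta,\qquad P(B_i\setminus U)\le2/b\quad\text{for all }i.
\end{equation}
From now on $\mathcal I$ and $\mathcal V_i$ refer to this $U$.

Fix $i$. Put $f_j(\omega)=K_{ij}+\Re(J_{ij}\omega)$ and $F(x)=\sum_{j:\,x_j\ne0}f_j(x_j)$ for $x\in\Omega_i$. Then $F(x)=h_i(1,x)$, so $F(x)\ge\gamma_i$ implies $x\in B_i$. Let $w_j\in\U$ maximize $f_j$. Let $\mathcal T_i$ consist of the $t$ indices $j\notin\mathcal I\cup\{i\}$ with the largest values $f_j(w_j)$, and put
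\[
m=\max\Bigl\{0,\min_{j\in\mathcal T_i}f_j(w_j)\Bigr\}.
\]
Thus $f_j\le m$ for $j\notin\mathcal I\cup\mathcal T_i\cup\{i\}$.

We claim that \emph{no good sample vanishes on $\mathcal I\cup\mathcal T_i$ and satisfies $F(x^\mu)\ge\gamma_i$ for all $\mu$.} Suppose that there is one. By (S3), $\ell_{\max}:=1+\max_j\sup\ell_j$ is $N^{o(1)}$. Let $\mathcal R$ be the set of $j\notin\mathcal I\cup\mathcal T_i\cup\{i\}$ whose column is not dropped. By (S1), (S2) and \eqref{eq:cheap},
\[
\sum_{j\notin\mathcal R\cup\{i\}}p\int\ell_j\,du\le\frac12+2p(|\mathcal I|+t)\le\frac34,\qquad
\sum_{j\in\mathcal R}p\int f_j\ell_j\,du\ge\gamma_i-\frac m2 .
\]
For the second inequality, average $F(x^\mu)\ge\gamma_i$ over $\mu$ and remove the nonzero entries of dropped columns. There are at most $n/2$ of them, and each contributes at most $m$.

Under $Q$, all spins outside $\mathcal R$ vanish with probability at least $1/e$. The active spins in $\mathcal R$ can be coupled to a Poisson process on $\mathcal R\times\U$ with intensity $p\ell_j\,du$, with failure probability at most $N(p\ell_{\max})^2=o(1)$. We apply Lemma \ref{lem:poisson} to the image of this process under $(j,\omega)\mapsto f_j(\omega)$. It shows that the set
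\[
G=\{x\in\Omega_i:\ x\text{ vanishes on }\mathcal T_i,\ F(x)\ge\gamma_i-m\}
\]
has $Q(G)\ge1/(44e^2)-o(1)\ge1/400$. Hence $Q(G\setminus V)\ge1/800$ for all $V\in\mathcal V_i$.

Next we change the measure. Under $Q$, the variable $\log(dQ/dP_i)$ is a sum of independent terms. Its mean is $H+o(1)$, and its variance is at most
\[
p\sum_j\int\ell_j\log^2\ell_j\,du+o(1)\le C(1+\log\ell_{\max})(H+k)=o(\log^2N).
\]
Here we used that $x\log^2x$ is bounded on $[0,e^2]$ and that $x\log x\le2\varphi(x)$ for $x\ge e^2$. By Chebyshev's inequality, $dQ/dP_i\le N^{1-3\eps/4}$ with $Q$-probability $1-o(1)$. Consequently
\begin{equation}\label{eq:G}
P(G\setminus V)\ge10^{-3}N^{-1+3\eps/4}\qquad\text{for all }V\in\mathcal V_i.
\end{equation}

If $m=0$, then $G\subset B_i$, and \eqref{eq:G} with $V=U\cap\Omega_i$ contradicts \eqref{eq:U}. If $m>0$, we make up for the missing amount $m$ with one more active neuron. For $j\in\mathcal T_i$ let
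\[
G_j=\{\omega\,x^{j\to w_j}:\ \omega\in\U,\ x\in G\setminus V_{j,w_j}\}.
\]
For these $x$ we have $F(x^{j\to w_j})\ge\gamma_i$ and $x^{j\to w_j}\notin U$. By rotation invariance, $G_j\subset B_i\setminus U$. The sets $G_j$ are disjoint, because $j$ is the only active neuron in $\mathcal T_i$. Conditioning on the phase of the $j$-th spin, which determines $\omega$, gives
\[
P(G_j)=\frac p{1-p}P(G\setminus V_{j,w_j}).
\]
Note that no factor $1/q$ appears. Therefore $P(B_i\setminus U)\ge10^{-3}tp\,N^{-1+3\eps/4}\gg1/b$. This again contradicts \eqref{eq:U}, and the claim follows.

\emph{Step 4: Many bad sets.} Suppose that we have found fewer than $s$ disjoint sets which are bad for $U$. Call a pattern \emph{available} if it belongs to none of them, is stable, vanishes on $\mathcal I$ and has at least $k-k^{2/3}$ active neurons. By Step 1, at most $2Mp|\mathcal I|\le8\sqrt\delta M$ patterns meet $\mathcal I$. So at least $(1-\delta-8\sqrt\delta-o(1))M$ patterns are available, and some neuron $i$ is active in at least $(1-10\sqrt\delta)Mp$ of them.

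At most $t\log^2N=o(n)$ of these patterns meet $\mathcal T_i$. By the choice of $\delta$ we can pick $n$ that do not. Their sample at $i$ has $\max_jD_j\le\log^2N$ and vanishes on $\mathcal I\cup\mathcal T_i$. Stability gives $F(x^\mu)=h_i(\xi_i^\mu,\xi^\mu)\ge\gamma_i$. By Step 3 the sample is bad. Continuing in this way we obtain $s$ disjoint bad sets, contrary to \eqref{eq:nobad}.

The identity in (S1) was applied only to the functions $f_j$. This proves the statement about $K\equiv0$ as well.
\end{proof}

To verify (S4) we write $H=n^{-1}\sum_j\Gamma_j$, where $\Gamma=\lambda\int\varphi(\ell)\,du$ is the \emph{cost} of a column.

\begin{lemma}\label{lem:tame}
Suppose that a tame function $\ell\ge0$ is assigned to every column. Then $\E e^{\Gamma/C_1}\le e$ for a constant $C_1$ that depends only on $C_0$. In particular $H\le2C_1k/\lambda$ with probability at least $1-e^{-N}$.
\end{lemma}

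\begin{proof}
Let $\psi(x)=\lambda\varphi(1+x/\lambda)$. Then $\psi(x)\le3\psi(|x|)$ for $x\ge-\lambda$, and $\psi(vx)\le v^2\psi(x)$ for $x\ge0$ and $v\ge1$. Also $\psi(\sqrt\lambda)\le1/2$. With $R=\max\{|D-\lambda|,|\Re Z|,|\Im Z|\}$ we get $\Gamma\le48C_0^2(\psi(R)+1/2)$. Bennett's inequality gives $\P(\psi(R)\ge x)\le6e^{-x}$, which implies the first claim. The second follows from Markov's inequality and $N/n=k/\lambda$.
\end{proof}

\section{The Storage Capacity for Many Phases}

We can now show that no network improves on the rule \eqref{eq:rule} to leading order.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing}, $q\to\infty$ and $\liminf\lambda^*>0$. Then the optimal capacity is $M^*=\lambda^*N^2/k^2$, as in \eqref{eq:formula}. It is attained by the local rule \eqref{eq:rule}.
\end{theorem}

\begin{proof}
Admissibility for $a<1$ is Theorem \ref{thm:lower}. Let $a>1$ and $M=\lfloor aM^*\rfloor$. Put $a_1=(1+a)/2$ and $n=\lfloor a_1M^*p\rfloor$. Then $\lambda=np\sim a_1\lambda^*$ and $Mp/n\to a/a_1\in(1,2)$. By Theorem \ref{thm:crit} it suffices to construct a smoothing.

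Let $\tau>0$ be a small constant. Call a column \emph{coherent} if $|Z|>(1-\tau)D$. We first show that few entries lie in coherent columns. Suppose that a coherent column has nonzero entries $\omega_1,\dots,\omega_d$ with $d\ge2$. Then
\[
\sum_{l,l'}\bigl(1-\Re(\omega_{l'}\bar\omega_l)\bigr)=d^2-|Z|^2<2\tau d^2 .
\]
So for some $l$ the sum over $l'\ne l$ is less than $4\tau(d-1)$. The exponential Chebyshev inequality and $d\le2^{d-1}$ give
\[
\P(\text{coherent}\mid D=d)\le\beta^{d-1},\qquad\beta:=2e\int e^{-(1-\Re\omega)/(4\tau)}\,u(d\omega).
\]
This also holds for $d=1$. Since $q\to\infty$, we can make $\limsup\beta$ as small as we like by the choice of $\tau$. Fix $a_2\in(1,a_1)$ and choose $\tau$ such that $\lambda(1-\beta e^{13})\ge a_2\lambda^*$.

Let $X=D\one_{\{\text{coherent}\}}$ and $0<s\le12$. From $\P(D=d)\le e^{-\lambda+pd}\lambda^d/d!$ and $e^{sd}-1\le sde^{sd}$ we obtain
\[
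\E e^{sX}-1\le s\lambda e^{s+p}\exp\bigl(-\lambda(1-\beta e^{s+p})\bigr)\le s\lambda e^{s+p}e^{-a_2\lambda^*}.
\]
Since $N\lambda=nk$ and $k=re^{\lambda^*}$, it follows for $N-1$ independent columns that
\begin{equation}\label{eq:coh}
\P\Bigl(\sum_jX_j\ge vn\Bigr)\le\exp\Bigl(-sn\bigl[v-e^{s+p}\,r\,e^{-(a_2-1)\lambda^*}\bigr]\Bigr).
\end{equation}

Next we treat the columns that are not coherent. For $|z|\le1-\tau$ we construct a probability density $\pi_z$ on $\U$ with
\begin{equation}\label{eq:pi}
\int\omega\,\pi_z\,du=z,\qquad|\pi_z-1|\le C|z|,\qquad\pi_{wz}(w\omega)=\pi_z(\omega)\quad(w\in\U).
\end{equation}
First let $|z|=1-\tau$. For $q=\infty$ take the uniform density on a suitable arc centred at $z/|z|$. For finite $q$ consider the uniform laws on arcs of $\lceil\tau q/10\rceil$ consecutive roots. Their barycentres form a regular $q$-gon with inradius at least $\cos(\pi\tau/10)\cos(\pi/q)\ge1-\tau$. So some mixture of them has barycentre $z$, and its density is at most $10/\tau$. Choose the mixture for $z$ in one sector and extend by rotation. For $0<|z|<1-\tau$ put $z'=(1-\tau)z/|z|$ and $\pi_z=1+(\pi_{z'}-1)|z|/(1-\tau)$. Finally put $\pi_0=1$.

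For a column that is not coherent let $\ell=(D/\lambda)\pi_{Z/D}$, with $\ell=0$ if $D=0$. This function is tame by \eqref{eq:pi}. If $r\le\log k$, we drop the coherent columns. If $r>\log k$, we give them their empirical function. In both cases $\lambda\int\ell\,du=D$, and the assignment commutes with rotations, so $\E\ell\equiv1$. The other requirements in (S1)--(S3) hold by construction.

It remains to check (S4). We note that $k/\lambda=o(\log N)$. Indeed, $r=o(\log N)$. If $k\le\sqrt{r\log N}$, the claim follows because $\lambda$ is bounded below. Otherwise it follows from $\lambda^*\ge\frac12\log(\log N/r)\to\infty$.

Let $r\le\log k$. Then all functions are tame, and Lemma \ref{lem:tame} gives $H=o(\log N)$ with probability at least $1-e^{-N}$. Moreover $re^{-(a_2-1)\lambda^*}=r^{a_2}k^{1-a_2}\to0$. By \eqref{eq:coh} with $s=12$ and $v=1/2$, the second inequality in \eqref{eq:cheap} fails with probability at most $e^{-(6-o(1))n}$.

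Let $r>\log k$. Then nothing is dropped, and $r\log q=(1+o(1))\log N$. The cost of a coherent column is at most $\lambda\varphi(D/\lambda)+D\log q$, and the first summand is the cost of the tame function $D/\lambda$. By Lemma \ref{lem:tame},
\[
H\le o(\log N)+\frac{\log q}n\sum_jX_j
\]
with probability at least $1-e^{-N}$. Choose $\eps\in(0,1/4)$ with $e^{-(a_2-1)\lambda^*}\le1-4\eps$, and then a small constant $s>0$ with $e^{s+p}(1-4\eps)\le1-3\eps$. By \eqref{eq:coh}, $\sum_jX_j\le(1-2\eps)rn$ except with probability $e^{-s\eps rn}$. On both events together $H\le(1-\eps)\log N$.

Since $n=o(N)$, and since $r\to\infty$ in the second case, (S4) holds in both cases.
\end{proof}

The growth in $q$ is due to the biquadratic coupling.

\begin{theorem}\label{thm:noK}
For every $c>0$ there is $\alpha_0<\infty$ with the following property. Let $k\sim c\log N$, and let $q=q(N)\ge3$ be any sequence allowed by \eqref{eq:standing}. Then for every $\alpha\ge\alpha_0$, the number $M=\lfloor\alpha N^2/\log^2N\rfloor$ is overloading within the class of networks with $K\equiv0$.
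\end{theorem}

\begin{proof}
Let $n=\lfloor2Mp/3\rfloor$, so that $\lambda\to2\alpha c^2/3$. We may assume $\lambda\ge5$. Drop the columns with $D>\log^2N$. For the other columns put
\[
\lambda\ell(\omega)=v+2|Z|+2\Re(\bar Z\omega),
\]
where the constant $v$ is determined by $\E\ell\equiv1$. Then $v=\lambda-2\E|Z|+o(1)$ and $\E|Z|\le\sqrt\lambda$. Hence $0\le v\le2\lambda$, and all $\ell$ are nonnegative and tame with $C_0=4$. For $q\ge3$ we have $\int\omega\,du=\int\omega^2du=0$, so $\lambda\int\omega\ell\,du=Z$. This is (S1) for $K=0$, and (S2) and (S3) hold as well.

By Lemma \ref{lem:tame}, $H\le2C_1k/\lambda$ with probability at least $1-e^{-N}$, where $C_1$ is an absolute constant. If $\alpha_0$ is large, this bound is at most $\frac12\log N$. No column is dropped when $\max_jD_j\le\log^2N$. So (S4) holds, and Theorem \ref{thm:crit} applies.
\end{proof}

\begin{rem}
The mechanism is geometric. A function $K+\Re(J\omega)$ can be positive at one point of the circle and very negative away from it. It cannot single out two distant points in this way, and for $K=0$ it cannot single out even one. A neuron of a pattern has about $ke^{-Mp^2}$ synapses that belong to this pattern alone, and each supplies $\log q$ nats of evidence. Formula \eqref{eq:formula} equates their sum with $\log(Nq)$.
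\end{rem}

\section{The Storage Capacity for a Fixed Number of Phases}

For fixed $q$ the synapses shared by several patterns matter as well. For $z$ in the convex hull of $\U$ let
\[
I(z)=\sup_{J\in\mathbb C}\Bigl\{\Re(\bar Jz)-\log\int e^{\Re(\bar J\omega)}du\Bigr\}.
\]
By convex duality, $I(z)$ is the minimum of $\int\pi\log\pi\,du$ over the probability densities $\pi$ with barycentre $z$. The function $I$ is at most $\log q$, and it is smooth near its minimum $I(0)=0$. So $I(z)\le C|z|^2$. Let $D$ be Poisson with mean $\lambda$, let $Z=\omega_1+\dots+\omega_D$ with independent uniform phases, and put
\[
\kappa_q(\lambda)=\frac1\lambda\,\E\Bigl[D\log\frac D\lambda+D\,I\Bigl(\frac ZD\Bigr)\Bigr],
\]
where the bracket is $0$ for $D=0$.

\begin{theorem}\label{thm:fixed}
Fix $2\le q<\infty$ and let $k\sim c\log N$ with $c>0$. The equation $c\,\kappa_q(\lambda)=1$ has a unique solution $\lambda_q>0$, and the optimal capacity is $M^*=\lambda_qN^2/k^2$. For $M=\lfloor aM^*\rfloor$ with $0<a<1$ there are a local rule and $\rho>0$ such that whp $T(\sigma)=\xi^1$ for all $\sigma$ that differ from $\xi^1$ in at most $\rho k$ places.
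\end{theorem}

\begin{proof}
The function $\kappa_q$ is continuous, and $\log(1/\lambda)\le\kappa_q(\lambda)\le C/\lambda$. For the upper bound use $\varphi(x)\le(x-1)^2$ and $\E[|Z|^2\mid D]=D$. Now keep each phase independently with probability $v<1$. The resulting pair belongs to the parameter $v\lambda$ and has conditional mean $v(D,Z)$. The function $d\log d$ is strictly convex, and $dI(z/d)$ is convex and homogeneous. So Jensen's inequality gives $\kappa_q(v\lambda)>\kappa_q(\lambda)$. This proves that $\lambda_q$ exists and is unique.

Let $a>1$ and choose $n$ as in the proof of Theorem \ref{thm:main}, so that $\lambda\to a_1\lambda_q>\lambda_q$. Let $\pi_z$ be the unique density attaining $I(z)$. It satisfies \eqref{eq:pi}, where the bound follows from Pinsker's inequality because $q$ is fixed. Put $\ell=(D/\lambda)\pi_{Z/D}$ and drop no column. Then (S1)--(S3) hold, and the cost is $\Gamma=\lambda\varphi(D/\lambda)+DI(Z/D)$. By Lemma \ref{lem:tame} it has a uniformly bounded exponential moment. Hence $\E\Gamma/\lambda\to\kappa_q(a_1\lambda_q)<1/c$. By Bernstein's inequality, for some $\eps>0$ we have $H\le(1-\eps)\log N$ except with probability $e^{-N/C}$. This is (S4), so $M$ is overloading.

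Now let $a<1$ and $\lambda=a\lambda_q$. For a constant $R$, let $(K,J)$ maximize
\[
\Psi(K,J)=KD+\Re(\bar JZ)-\lambda\int\bigl(e^{K+\Re(\bar J\omega)}-1\bigr)du
\]
over $|K|,|J|\le R$, with $J$ real if $q=2$. The maximizer is unique by strict concavity. So rotating or conjugating $Z$ does the same to $J$ and leaves $K$ unchanged. Our rule takes $(K_{ij},J_{ij})$ to be the maximizer for $(D_{ij},Z_{ij})$.

Let $f(\omega)=K+\Re(\bar J\omega)$ belong to the Poisson pair $(D,Z)$, and let $f^+$ and $J^+$ belong to $(D+1,Z+1)$. Put $b_0=\E\int(e^f-1)\,du$ and $b_1=\E f^+(1)$. Size biasing and rotation invariance give $\E\sum_{l\le D}f(\omega_l)=\lambda b_1$. Thus $\E\max\Psi=\lambda(b_1-b_0)$. As $R\to\infty$, $\max\Psi$ increases to $\lambda\varphi(D/\lambda)+DI(Z/D)$, whose mean is $\lambda\kappa_q(\lambda)$. We can therefore fix $R$ with $c(b_1-b_0)>1$.

In the same way, $\E J^+$ is real and equals $\lambda^{-1}\E\Re(\bar JZ)$. This number is positive. Indeed, $\Psi(K,J)\ge\Psi(K,0)$ shows that $\Re(\bar JZ)>0$ whenever $J\ne0$. Also $J\ne0$ whenever $Z\ne0$, since the gradient of $\Psi$ in $J$ at $J=0$ is $Z$. We have $\E f^+(\omega)=b_1-(1-\Re\omega)\E J^+$, so there is $\zeta>0$ with
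\[
c(b_1-b_0-4\zeta)>1,\qquad\E f^+(\omega)\le b_1-4\zeta\quad\text{for }\omega\in\U\setminus\{1\}.
\]
Set $\gamma_i=(b_1-2\zeta)k$.

Fix $i$ and condition on $(\xi_i^\mu)_{\mu\le M}$. With probability $1-o(1/N)$, neuron $i$ is active in $(1+o(1))Mp$ patterns. Each score at $\xi^1$ is then a sum of $N-1$ independent terms bounded by $2R$, and the $j$-th term vanishes unless $\xi_j^1\ne0$.

If $\xi_i^1=0$, then $\E\exp h_i(\omega,\xi^1)\le e^{(b_0+o(1))k}$ for every $\omega$. Hence
\[
\P\bigl(h_i(\omega,\xi^1)>(b_1-3\zeta)k\bigr)\le e^{-(b_1-b_0-4\zeta)k}=o(1/N).
\]
If $\xi_i^1\ne0$, then $h_i(\omega\xi_i^1,\xi^1)$ has mean $(\E f^+(\omega)+o(1))k$. By Bernstein's inequality it is within $\zeta k$ of $k\,\E f^+(\omega)$, except with probability $e^{-k/C}=o(1/k)$.

So whp the correct phase of every active neuron has a score of at least $\gamma_i+\zeta k$, and all other scores are at most $\gamma_i-\zeta k$. Changing one spin changes a score by at most $4R$. The claim follows with $\rho=\zeta/(5R)$.
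\end{proof}

\begin{rem}
For $q=2$ the pair $(D,Z)$ determines the numbers of positive and negative entries, which are independent Poisson variables. Hence
\[
\kappa_2(\lambda)=\E\log\frac{1+Y}{\lambda/2},\qquad Y\sim\mathrm{Poi}(\lambda/2).
\]
For $k=\log N$ this gives $\lambda_2\approx1.01$. The best ternary BEG network thus stores about twice as many patterns as the Hebbian network of \cite{HL}.

For a comparison with the binary models, count $k\log_2N$ bits for the support of each stored pattern and divide by $N^2$. Let $q\to\infty$ with $\log q=o(\log N)$. In Theorem \ref{thm:main} the best activity is then $k=er$, and the result is $(1+o(1))e^{-1}\log_2q$ bits per synapse. This is unbounded, in contrast to the values $0.69$ and $0.72$ of \cite{Willshaw,Gardner}.
\end{rem}

\end{document}
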